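# ON THE CHARACTERISTIC FUNCTIONS OF PIECEWISE–LINEAR MONOTONE NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider networks whose elements have monotone piecewise–linear characteristic curves or, equivalently, single–commodity flow problems with separable convex piecewise–quadratic costs. We ask how many pieces the solution can have when the supplies and the corners of the curves, but not their slopes, depend affinely on a fixed number $r$ of parameters. Let $W_d$ be the graph of $d$ nested Wheatstone bridges. For a network with $m$ arcs, $N$ corners and no $W_d$ minor, where $d$ is fixed, we show that $N^{O((\log m)^{c+r})}$ pieces suffice, with $c$ depending only on $d$. It follows that a minor–closed class of graphs admits a quasi–polynomial bound if it omits some $W_d$, and supports exponentially many pieces otherwise. We also prove a lower bound of $N^{\Omega((\log m)^j)}$ for two–terminal networks with no $W_{4j+5}$ minor, so the form of the upper bound cannot be improved. We apply these results to Wardrop equilibria and to total variation regularization paths.

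KEY WORDS: Monotone network, parametric quadratic programming, Wheatstone bridge, graph minor, Wardrop equilibrium.

## 1 Introduction

A basic problem in the theory of monotone networks [Min60], [Roc84] is to find the characteristic function of a network from its topology and the characteristics of its elements. For a series–parallel network, this function is obtained by nested sums and infimal convolutions, and its size is linear in that of the input. Tseng and Luo [TsL90] compute it in nearly linear time when the elements are step functions (also see [BBT85], [BoT93]). Duffin [Duf65] showed that the obstruction to being series–parallel is the Wheatstone bridge, whose middle element can carry flow in either direction. When bridges are nested, the characteristic function can have exponentially many breakpoints. This goes back to Zadeh [Zad73], and it underlies lower bounds for bicriteria flows [Ruh88], earliest arrival flows [DiS19] and Wardrop equilibria [KlW19]. Methods that trace the solution piece by piece [Kat65], [KlW19] are efficient only when the pieces are few. For Wardrop equilibria, a topological bound is known in the series–parallel case [CDS19]. We know of no published description of the topologies that rule out exponential growth.

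In this paper, we show that deeply nested bridges are the only cause of exponential growth. If the graph does not contain $d$ nested bridges as a minor, for some fixed $d$, then the solution has quasi–polynomially many pieces (Proposition 6.1). This holds for arbitrary monotone piecewise–linear elements, including resistors of any slope, and for any fixed number of parameters entering the supplies and the corners affinely. The hypothesis covers all graphs of treewidth two, all graphs of bounded outerplanarity, and these graphs with a bounded number of arbitrary nodes added. We also show that, as $d$ grows, the exponent must contain arbitrarily high powers of $\log m$ (Proposition 6.2). We do not determine the exact power for a given $d$, nor which classes admit a polynomial bound.

The proof compares two solutions of the same network, as in [Duf65], [GrV85]. A network with too many pieces must behave like a binary counter, in which an inner part is reset while an outer part advances. We want to conclude that two paths cross between these parts. The difficulty is that knowing the linear piece on which a resistor operates does not tell us whether its flow has gone up or down. We overcome this by using Brouwer's fixed point theorem to select two solutions whose difference has exactly opposite signs on the inner and the outer boundary. A maximum principle then produces the crossing paths.

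## 2 Problem Description

Let $G$ be a directed graph with $m\ge2$ arcs and with no loops or isolated nodes. Parallel arcs are allowed, and directions are ignored when we speak of paths and minors. For a *flow* $x$ on the arcs, $\operatorname{div}x(v)$ denotes the outflow minus the inflow at node $v$. A *potential* $p$ on the nodes induces the *tension* $y_e=p_u-p_v$ on the arc $e=(u,v)$.

Each arc $e$ has a *characteristic curve* $\Gamma_e\subset\Re^2$. It is given by *corners* $w_1,\dots,w_n$ ($n\ge1$) and nonzero *directions* $g_0,\dots,g_n\in\Re_+^2$, such that $w_{i+1}-w_i$ is a nonnegative multiple of $g_i$. The curve is the union of its *sides*

$$w_1-\Re_+g_0,\quad [w_1,w_2],\ \dots,\ [w_{n-1},w_n],\quad w_n+\Re_+g_n .$$

We denote by $N\ge m$ the total number of corners. Given *supplies* $b$, an *equilibrium* is a pair $(x,p)$ satisfying

$$\operatorname{div}x=b,\qquad (x_e,y_e)\in\Gamma_e\quad\text{for all } e. \tag{2.1}$$

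Each $\Gamma_e$ is the graph of the subdifferential of a convex piecewise–quadratic function $f_e$. The equilibria are the optimal primal–dual pairs of the problem

$$\text{minimize }\sum_e f_e(x_e)\quad\text{subject to }\operatorname{div}x=b, \tag{2.2}$$

and they exist whenever the optimal value is finite [Roc84]. The network is *strict* if both coordinates of every direction are positive.

We let the supplies and the corners be affine functions of a parameter $\lambda$ in a convex polyhedron $\Lambda\subseteq\Re^r$. The directions do not depend on $\lambda$. A *state* is a choice of one side for each arc. The triples $(\lambda,x,p)$ that satisfy (2.1) on the chosen sides form a polyhedron, whose projection on $\Lambda$ is the *region* of the state. The *complexity* of the network is the least number of states whose regions cover all $\lambda$ for which an equilibrium exists. [If the equilibrium flow is unique, then it is affine on each region, since its graph there is convex. The same holds for the tension.]

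The main example has fixed curves and two *terminals* $s,t$, with $b_s=\lambda=-b_t$ and all other supplies zero. The optimal value $f(\lambda)$ of (2.2) is then the *characteristic function* of the network, and $p_s-p_t\in\partial f(\lambda)$ at every equilibrium. By interpolating between two equilibria in the same state, we see that $f$ is quadratic on each region. This gives:

**Observation 2.1.** If a two–terminal network has complexity $\kappa$, then $f$ has at most $2\kappa$ breakpoints, and at most $\kappa$ points of nondifferentiability in the interior of its domain.

A *model* of a graph $J$ in $G$ is a family of disjoint nonempty connected node sets (the *branch sets*), one for each node of $J$, such that the sets of adjacent nodes are joined by an arc. If a model exists, then $J$ is a *minor* of $G$. The graph $W_d$ has nodes $s_0,t_0,\dots,s_d,t_d$, and each of $s_{i-1},t_{i-1}$ is adjacent to each of $s_i,t_i$. Thus the pair $s_i,t_i$ is the middle of a Wheatstone bridge with terminals $s_{i-1},t_{i-1}$. The graph $W_d$ is planar. [Place $s_i,t_i$ at distance $i+1$ on opposite sides of the origin, using the two axes alternately.]

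Unless stated otherwise, the constants in $O(\cdot)$ depend only on $d$ and $r$. Logarithms have base 2.

## 3 Clusters and Cells

In this section and the next, the network is strict and $\lambda$ is fixed. For strict networks we remove from each side its upper endpoint, so that every point of a curve lies on exactly one side.

### 3.1 Balanced Cluster Tree

The *boundary* $\partial C$ of an arc set $C$ consists of the nodes incident both to an arc in $C$ and to an arc outside $C$. A *cluster tree* is a rooted binary tree of nonempty arc sets, called *clusters*. Its root contains all the arcs, its leaves are single arcs, and each internal cluster is the disjoint union of its two children. There are fewer than $2m$ clusters.

**Observation 3.1.** For each $d$ there is a $k$ such that every graph with no $W_d$ minor has a cluster tree of height $H=O(\log m)$ in which all boundaries have at most $k$ nodes.

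Indeed, graphs excluding a fixed planar minor have treewidth bounded by some $w$ [RoS86]. They therefore have binary tree decompositions of width at most $3w+2$ and logarithmic depth [Bod89]. Assign each arc to a bag containing its ends, and hang the arcs of each bag from it in a balanced binary tree. After making the result binary and discarding empty sets, every cluster has its boundary inside one bag.

We fix such a tree and number the nodes of each boundary $\partial C$ from 1 to $|\partial C|$.

A *$C$–equilibrium* $z=(x,p)$ consists of a flow on $C$ and a potential on the ends of its arcs, satisfying (2.1) except that conservation is not required on $\partial C$. For $v\in\partial C$, let $q_v$ be the net outflow from $v$ along the arcs of $C$. The *boundary data* of $z$ are

$$\beta_C(z)=(p_v,q_v)_{v\in\partial C}.$$

The map $\beta_C$ is linear. A $C$–equilibrium restricts to an equilibrium of each cluster inside $C$.

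For the difference of two $C$–equilibria, strictness and summation by parts give

$$\operatorname{sign}\Delta x_e=\operatorname{sign}\Delta y_e\quad(e\in C),\qquad \sum_{e\in C}\Delta x_e\Delta y_e=\sum_{v\in\partial C}\Delta p_v\Delta q_v. \tag{3.1}$$

In particular, $q$ determines the flow and the tension on $C$.

### 3.2 Cells of Bounded Description

The $C$–equilibria in one state form a convex set, but this set may have many facets. We therefore refine the states.

**Proposition 3.1** *There is a constant $\gamma$, depending only on $k$, such that the equilibria of each cluster $C$ can be partitioned into nonempty convex sets, called cells, with the following properties:*

*(a) Equilibria in the same cell have the same state, and equilibria with the same flow lie in the same cell.*

*(b) A leaf has at most $\gamma(N+1)$ cells. A cell of an internal cluster restricts into one cell of each child, and at most $\gamma$ cells restrict into any given pair.*

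*(c) For each cell $K$, the set $\beta_C(K)$ is defined by at most $2k$ linear equations and $2k$ strict linear inequalities.*

**Proof:** We work upward from the leaves. Let $P$ be the set of $C$–equilibria with a given state if $C$ is a leaf, and with restrictions in a given pair of cells otherwise. The set $P$ is convex. In the second case, two equilibria of the children combine into a $C$–equilibrium exactly when their boundary data satisfy $O(k)$ linear equations, expressing agreement of potentials and conservation of flow. Hence in both cases the set $Q$ of vectors $q$ arising from $P$ is a linear image of a set defined by $O(k)$ linear constraints in $O(k)$ variables.

By Fourier–Motzkin elimination and linear cell decomposition (see [Dri98, Ch. 1]), $Q$ is a disjoint union of at most $\gamma$ sets $Q'$ of the following form. Each coordinate is either equal to an affine function of the preceding coordinates, or is subject to at most two strict bounds by such functions. We take as cells the preimages in $P$ of the sets $Q'$. Then (b) holds, and (a) follows by induction.

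For (c), let $K$ be the preimage of $Q'$. It suffices to show that $K$ contains every point $\tilde z$ of the affine hull of $P$ whose vector $q$ lies in $Q'$. Choose $z\in K$ with the same $q$. The point $\tilde z$ satisfies conservation off $\partial C$ and lies on the lines extending the sides used by $z$, so (3.1) applies to $\tilde z-z$. Thus $\tilde z$ has the same flow and tension as $z$, and $\tilde z\in K$ by (a). **Q.E.D.**

The *signature* of boundary data $(p,q)$ is the list of the signs of

$$p_a,\qquad q_a,\qquad p_a-p_{a'}\qquad(1\le a,a'\le|\partial C|). \tag{3.2}$$

For cells $K,K'$ of $C$, we denote by $S(K,K')$ the set of signatures of $\beta_C(z'-z)$ with $z\in K$ and $z'\in K'$. The number of possible sets $S(K,K')$ is bounded in terms of $k$. A sequence of distinct cells $K_1,\dots,K_n$ is *homogeneous* if $S(K_i,K_j)$ is the same for all $i<j$.

**Observation 3.2.** There is a $\delta>0$, depending only on $k$, such that any $M$ cells of a cluster include a homogeneous sequence of length at least $M^\delta$.

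We use the following theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [APP05]. If the vertices of a graph are $M$ points of a Euclidean space and adjacency is a fixed symmetric semi–algebraic relation, then there is a clique or an independent set of size at least $M^{\delta'}$, where $\delta'>0$ depends only on the relation.

Represent the $i$th cell by $i$ together with the coefficients in Proposition 3.1 (c). For a fixed signature $s$, call $i<j$ adjacent if $s\in S(K_i,K_j)$. This relation is semi–algebraic by quantifier elimination. Applying the theorem once for each $s$ proves the observation.

### 3.3 Bands

A *band* of order $k'\le k$ is a graph with $k'$ distinct *inner* nodes and $k'$ distinct *outer* nodes, each family labelled $1,\dots,k'$. A node may be both inner and outer. The *product* $AA'$ identifies the outer nodes of $A$ with the correspondingly labelled inner nodes of $A'$.

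For clusters $C\subseteq D$ with $|\partial C|=|\partial D|$, the band $[C,D]$ consists of the arcs of $D\setminus C$, their ends, the inner nodes $\partial C$ and the outer nodes $\partial D$. Notice that $[C,D][D,D']=[C,D']$.

A *context* is a graph attached to a band along all its labelled nodes. We write $A\equiv A'$ if the two bands have the same order, the same coincidences between inner and outer nodes, and the following property. For every context $F$, every simple graph $J$ with at most $\eta=\max\{2d+2,k+2\}$ nodes, and every assignment of some nodes of $F$ to branch sets, $A\cup F$ has a model of $J$ obeying the assignment if and only if $A'\cup F$ does. This is a version of the folio equivalence of [RoS95].

**Observation 3.3.** The relation $\equiv$ is compatible with products, and its number of classes is bounded in terms of $k$ and $d$.

Compatibility holds because one factor can be absorbed into the context. For the bound, intersect a model with $A$ and split the branch sets into their components in $A$. Each component contains a labelled node or is a whole branch set, so there are at most $2k+\eta$ of them. Record the labels in each component and which pairs of components are adjacent. Any family of disjoint connected sets in $A'$ with the same record can be substituted into the model. Hence the class of a band is determined by its order, its coincidences and the set of records that it realizes.

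## 4 Finding Nested Bridges from a Reversal

The following result is the heart of the proof.

**Proposition 4.1** *Let $C\subseteq D$ be clusters with $|\partial C|=|\partial D|$, and suppose that $A=[C,D]$ satisfies $AA\equiv A$. Let $K\ne K'$ be cells of $D$ that restrict into the cells $L,L'$ of $C$, respectively. If*

$$S(K,K')=S(L',L), \tag{4.1}$$

*then $G$ has a $W_d$ minor.*

The proof occupies the next three subsections. We first note two consequences of $AA\equiv A$. One is that $A^n\equiv A$ for all $n\ge1$. For the other, write $\pi(a)=a'$ when inner node $a$ is outer node $a'$. The partial injection $\pi$ satisfies $\pi\circ\pi=\pi$, so it is the identity on its domain. Thus a node that is both inner and outer has the same label in both roles. We call such a node *fixed*.

### 4.1 A Difference with Opposite Signatures

Write $S=S(K,K')$. For each $s\in S$, choose $z_s\in K$ and $z'_s\in K'$ such that $\beta_D(z'_s-z_s)$ has signature $s$. For a probability vector $\mu$ on $S$, put

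$$\Delta(\mu)=\sum_{s\in S}\mu_s(z'_s-z_s).$$

Since cells are convex, $\Delta(\mu)$ is an equilibrium in $K'$ minus an equilibrium in $K$. By (4.1), the signature $t(\mu)$ of $-\beta_C(\Delta(\mu))$ belongs to $S$.

Let $\ell$ range over the linear forms (3.2), and define the continuous functions

$$\phi_s(\mu)=\prod_{\ell:\ s_\ell\ne0}\max\bigl\{0,\ -s_\ell\,\ell(\beta_C(\Delta(\mu)))\bigr\},\qquad s\in S.$$

We have $\phi_s(\mu)>0$ exactly when every nonzero entry of $s$ agrees with the corresponding entry of $t(\mu)$. In particular, $\phi_{t(\mu)}(\mu)>0$. So $\mu\mapsto\phi(\mu)/\sum_s\phi_s(\mu)$ is a continuous map of the simplex into itself, and by Brouwer's theorem it has a fixed point $\mu$.

At this point, every $s$ with $\mu_s>0$ agrees with $t(\mu)$ in its nonzero entries, and $t(\mu)$ itself has positive weight. Hence $\beta_D(\Delta(\mu))$ has signature exactly $t(\mu)$. Writing $\Delta=(\Delta x,\Delta p)$ for $\Delta(\mu)$, we have shown that

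$$\beta_D(\Delta)\ \text{ and }\ -\beta_C(\Delta)\ \text{ have the same signature.} \tag{4.2}$$

Let $\Delta q^C$ and $\Delta q^D$ be the two vectors of boundary flows of $\Delta$, extended by zero to all nodes. The net outflow of $\Delta x$ from a node $v$ along the arcs of $A$ is

$$\Delta q_v^D-\Delta q_v^C. \tag{4.3}$$

By (4.2), each of $\Delta p$, $\Delta q^C$ and $\Delta q^D$ vanishes at the fixed nodes. Since $K\ne K'$, Proposition 3.1 (a) and (3.1) give $\Delta q^D_v\ne0$ for some $v\in\partial D$. This node is not fixed, so (4.3) is nonzero there. Therefore some arc of $A$ has $\Delta x_e\ne0$, and hence $\Delta y_e\ne0$.

### 4.2 The Periodic Graph

Take copies $A_n$ of $A$ for all integers $n$, and form their product $\mathcal P$. Let $B_n$ be the set of nodes shared by $A_n$ and $A_{n+1}$, and let $\sigma$ be the automorphism that shifts each copy to the next. A fixed node lies in every copy, and any other node lies in at most two.

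Place $(-1)^n\Delta$ on $A_n$. By (4.2), the potentials that $A_n$ and $A_{n+1}$ assign to $B_n$ have the same signs and the same order, including ties. Starting from $n=0$ and moving in both directions, we can therefore choose increasing bijections $\theta_n:\Re\to\Re$ with $\theta_n(0)=0$ such that

$$\psi=\theta_n\bigl((-1)^n\Delta p\bigr)\quad\text{on }A_n$$

defines a single function on the nodes of $\mathcal P$. It vanishes at the fixed nodes. The shift $\sigma$ reverses both the sign of $\psi$ at each node and the order of its values at the two ends of each arc.

We claim that *a node that is not fixed, and has a neighbor with smaller $\psi$, also has a neighbor with larger $\psi$.* Suppose not. By (3.1), the flow out of the node is then nonnegative on every incident arc and positive on at least one. If the node is unlabelled, this contradicts (4.3). Otherwise it is node $a$ of some $B_n$. Its net outflows in $A_n$ and $A_{n+1}$ are then $(-1)^n\Delta q^D_a$ and $(-1)^n\Delta q^C_a$. By (4.2) these are both zero or have opposite signs, which is again a contradiction.

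By Subsection 4.1, there are adjacent nodes $u,v$ with $\psi(u)>\psi(v)$. We may assume that $\psi(u)>0$, since otherwise we can replace $(u,v)$ by $(\sigma v,\sigma u)$. By the claim, an infinite path with strictly increasing $\psi$ starts at $u$. Let $R$ be the component containing this path in the subgraph induced by $\{\psi>0\}$.

The nodes of $\mathcal P$ form finitely many orbits under $\sigma^2$, so two nodes of the path lie in one orbit. Hence some positive power of $\sigma$ maps $R$ to itself. The even translates of $R$ are components of $\{\psi>0\}$, and the odd translates are components of $\{\psi<0\}$. So any two translates are equal or disjoint, and the least period of $R$ is an even number $2l$. Setting $R'=\sigma^lR$, we obtain disjoint connected sets with no fixed nodes such that

$$\sigma^lR=R',\qquad \sigma^lR'=R. \tag{4.4}$$

Both sets extend indefinitely in both directions, so both meet every $B_n$.

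### 4.3 Constructing the Minor

We need the following form of Duffin's theorem [Duf65].

**Observation 4.1.** Let $s,t,s',t'$ be distinct nodes. Suppose that there are disjoint paths $P_1$ from $s$ to $s'$ and $P_2$ from $t$ to $t'$, and also disjoint paths $Q_1$ from $s$ to $t'$ and $Q_2$ from $t$ to $s'$. Then there is a model of $W_1$ whose branch sets for $s_0,t_0,s_1,t_1$ contain $s,t,s',t'$, respectively.

We use induction on the number of nodes. Suppose that the neighbor $w$ of $s$ on $Q_1$ is not on $P_2$. It is not on $Q_2$ either, so it is none of the four given nodes, and contracting $w$ into $s$ preserves the hypothesis. We may thus assume that $w$ lies on $P_2$ and, symmetrically, that the neighbor of $t$ on $Q_2$ lies on $P_1$. Then $\{s\}$, $\{t\}$, $P_1-s$ and $P_2-t$ form the model.

Returning to $\mathcal P$, let $\nu$ be a positive multiple of $2l$. Let $Z$ be the band obtained from $A_{-\nu+1}\cdots A_\nu$ by keeping only the arcs with both ends in $R$ or both ends in $R'$. If $\nu$ is large enough, then $R\cap B_0$ lies in one component $U$ of $Z$, and $R'\cap B_0$ lies in another component $U'$. Apart from the fixed nodes, which are isolated, no other component contains both an inner and an outer node of $Z$, because a path between them would cross $B_0$.

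For $i\in\{l,2l\}$, regard $ZA^iZ$ as a subgraph of $\mathcal P$, with its two factors $Z$ centered at $B_0$ and $B_{2\nu+i}$. Each of $R$ and $R'$ contains a path that joins these two centers and stays between them. By (4.4), both paths lie in $ZA^iZ$, and they connect the components as follows:

1. For $i=2l$, the left $U$ is joined to the right $U$, and the left $U'$ to the right $U'$.
2. For $i=l$, the left $U$ is joined to the right $U'$, and the left $U'$ to the right $U$.

In each case the two resulting connected sets are disjoint and avoid the fixed nodes.

The second connection is a model of an edgeless graph with at most $k+2$ nodes, in which each fixed node is assigned a branch set of its own. Since $A^l\equiv A^{2l}$, it also exists in $ZA^{2l}Z$. Thus $ZA^{2l}Z$ admits both connections.

Now consider $ZA^{2l}Z\cdots A^{2l}Z$, with the factors $Z$ numbered $0,\dots,d$. Delete the fixed nodes, and contract $U,U'$ in factor $i$ to nodes $s_i,t_i$. For $1\le i\le d$, let $G_i$ consist of the $i$th factor $A^{2l}$ and the components of the two neighboring factors $Z$ that meet it, after these contractions. Consecutive graphs $G_i,G_{i+1}$ share only $s_i,t_i$, and nonconsecutive ones are disjoint.

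Observation 4.1 applies to $s_{i-1},t_{i-1},s_i,t_i$ in each $G_i$. Uniting the branch sets that share a node $s_i$ or $t_i$ gives a model of $W_d$. So some power of $A$ has a $W_d$ minor. This power is equivalent to $A$, and $A$ is a subgraph of $G$. Proposition 4.1 follows. **Q.E.D.**

## 5 Counting the States of a Strict Network

We now prove the upper bound in the strict case.

**Proposition 5.1** *For each $d$ there is a constant $c$ with the following property. In a strict network with no $W_d$ minor and with $r$ parameters, the equilibria of any cluster, over all $\lambda\in\Lambda$, have at most $N^{O((\log m)^{c+r})}$ different states.*

### 5.1 Fixed Parameters

Fix $\lambda$. A *counter* of height $h$ on a cluster $C$ consists of clusters $C_1\subseteq\dots\subseteq C_h=C$ and a cell $K(\tau)$ of $C_i$ for each binary word $\tau$ of length $i$, $1\le i\le h$, such that:

1. For $1\le|\tau|<h$, both $K(\tau0)$ and $K(\tau1)$ restrict into $K(\tau)$.
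2. For each $i$ there is a set $S_i$ such that, for all words $\tau,\tau'$ of length $i-1$, the cells $K(\tau0)$ and $K(\tau'1)$ are distinct and $S(K(\tau0),K(\tau'1))=S_i$.

The cells indexed by words of length $h$ are the *top cells*. A counter is determined by its clusters and its list of top cells.

**Proposition 5.2** *For each fixed $h\geq1$ there is a number $M_h=N^{O((\log m)^{h-1})}$ such that any $M_h$ cells of a cluster include the top cells of a counter of height $h$. [The implied constant depends on $d$ and $h$.]*

**Proof:** Any two distinct cells form a counter of height 1. We take $M_1=\gamma(N+1)+1$. Suppose that $M=M_h\ge M_1$ has been defined. Let $K_1,\dots,K_n$ be a homogeneous sequence of cells of a cluster $D$ that does not include the top cells of a counter of height $h+1$. We bound $n$.

For a cluster $C\subseteq D$, each $K_i$ restricts into a cell of $C$, which we call its *$C$–cell*. An interval of the sequence *supports* a counter on $C$ if its $C$–cells include the top cells of that counter.

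Two disjoint intervals cannot support the same counter of height $h$. If they did, we could choose, for each top cell $K(\tau)$, a cell $K(\tau0)$ in the earlier interval and a cell $K(\tau1)$ in the later one, both restricting into $K(\tau)$. By homogeneity, this would be a counter of height $h+1$ on $D$.

Put $T=(2m)^h(\gamma M^2)^{2^h}+1$. We claim that, if $C$ has height $j$ in the cluster tree, then the sequence can be cut into at most $(2T)^j$ intervals, each having at most $M$ different $C$–cells.

For a leaf, no cut is needed. For an internal cluster, superimpose the cuts for its two children. This gives at most $2(2T)^{j-1}$ intervals, and by Proposition 3.1 (b) each has at most $\gamma M^2$ different $C$–cells. Scan each interval from left to right, cutting whenever the current piece has accumulated $M$ different $C$–cells. Every completed piece supports a counter of height $h$ on $C$, and these counters are distinct. At most $T-1$ counters can be formed from $\gamma M^2$ cells, so each interval is cut into at most $T$ pieces. This proves the claim.

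Taking $C=D$ gives $n\le M(2T)^H$. By Observation 3.2, we may set

$$M_{h+1}=\left\lceil\bigl(M(2T)^H+1\bigr)^{1/\delta}\right\rceil .$$

Since $M>m$ and $H=O(\log m)$, we have $\log M_{h+1}=O(\log m\cdot\log M_h)$. **Q.E.D.**

On the other hand, counters cannot be high. By the pigeonhole principle, Observation 3.3 and Ramsey's theorem, there is an $h$, depending only on $d$, such that every counter of height $h$ has three levels $i<j<j'$ with equal boundary sizes and with

$$S_i=S_j=S_{j'},\qquad [C_i,C_j]\equiv[C_j,C_{j'}]\equiv[C_i,C_{j'}].$$

The band $A=[C_i,C_j]$ then satisfies $AA\equiv A$. The distinct cells

$$K=K(0^{i-1}10^{j-i}),\qquad K'=K(0^{j-1}1)$$

restrict into $L=K(0^{i-1}1)$ and $L'=K(0^i)$, respectively, and

$$S(K,K')=S_j=S_i=S(L',L).$$

Proposition 4.1 would give a $W_d$ minor. Hence every cluster has fewer than $M_h$ cells, and so fewer than $M_h$ states. This proves Proposition 5.1 for $r=0$, with $c=h-1$.

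### 5.2 Varying the Parameters

We release the parameters one at a time. The argument adapts Gusfield's halving argument for parametric shortest paths [Gus80]. [For shortest paths with several parameters, see [GaR19], [BFP22].]

Let $Q_i$ be the largest number of states taken by the equilibria of one cluster when $\lambda_1,\dots,\lambda_i$ vary and the other parameters are held fixed. We have just bounded $Q_0$. Let $1\le i\le r$, put $Q=\max\{Q_{i-1},N+1\}$, and fix $\lambda_{i+1},\dots,\lambda_r$. Let $\mathcal L_C(\xi)$ be the set of states of $C$–equilibria for $\lambda_i=\xi$, with $\lambda_1,\dots,\lambda_{i-1}$ free. It has at most $Q$ members. By convexity, the values $\xi$ for which a given state belongs to $\mathcal L_C(\xi)$ form an interval.

Let $n_C$ be the least number of intervals, possibly single points, into which $\Re$ can be divided so that $\mathcal L_C$ is constant on each. For a leaf, $n_C\le2Q+1$. Suppose that $C$ has children $C',C''$. On an interval where both $\mathcal L_{C'}$ and $\mathcal L_{C''}$ are constant, at most $Q^2$ states of $C$ can occur, and each enters and leaves $\mathcal L_C$ at most once. Hence

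$$n_C\le(2Q^2+1)(n_{C'}+n_{C''}).$$

It follows that $Q_i\le Q(6Q^2)^{H+1}=Q^{O(\log m)}$. Applying this $r$ times proves Proposition 5.1. **Q.E.D.**

For a strict network with rational data, the states can also be listed within the same bound, times a polynomial in the input length. We work upward in the cluster tree and test each pair of states of the two children by linear programming.

## 6 The General Case

We now allow horizontal and vertical sides. Equilibria need no longer be unique, and a single $\lambda$ may admit exponentially many states. A small family of states nevertheless suffices. The following is our main result.

**Proposition 6.1** *For each $d$ there is a constant $c$ such that every network of the form described in Section 2, with $m$ arcs, $N$ corners, $r$ parameters and no $W_d$ minor, has complexity at most*

$$N^{O((\log m)^{c+r})}.$$

*In particular, the characteristic function of a two–terminal network with no $W_d$ minor has at most $N^{O((\log m)^{c+1})}$ breakpoints.*

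**Proof:** For $0<\epsilon<1$, apply the map $(x,y)\mapsto(x+\epsilon y,\ y+\epsilon x)$ to every curve. The result is a strict network whose sides correspond to the original sides. The set of states of its equilibria, over all $\lambda$, obeys Proposition 5.1. Choose a sequence $\epsilon\to0$ along which this set is a constant set $\mathcal L$. We show that the regions of the states in $\mathcal L$ form the required cover for the original network.

Fix a $\lambda$ for which the original network has an equilibrium, with flow $x^*$ and tension $y^*$. The modified problem (2.2) is feasible and has a finite, strongly convex cost, so it too has an equilibrium. Write its flow and tension as $x+\epsilon y$ and $y+\epsilon x$, where the points $(x_e,y_e)$ lie on the original sides chosen by a state in $\mathcal L$. Circulations are orthogonal to tensions, so

$$\begin{aligned}0&=\langle x+\epsilon y-x^*,\ y+\epsilon x-y^*\rangle\\ &=\langle x-x^*,y-y^*\rangle+\epsilon\langle x-x^*,x\rangle+\epsilon\langle y,y-y^*\rangle+\epsilon^2\langle x,y\rangle.\end{aligned}$$

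The first term in the second line is nonnegative because the curves are monotone. Dividing by $\epsilon$, we obtain

$$\tfrac12\bigl(\|x\|^2+\|y\|^2\bigr)\le\langle x^*,x\rangle+\langle y^*,y\rangle .$$

Thus $(x,y)$ stays bounded. Along a subsequence it converges and its state is constant. The limit consists of a flow with divergence $b$ and a tension, and it lies on the closed sides of that state. Hence $\lambda$ lies in the region of a state in $\mathcal L$. The last assertion follows from Observation 2.1. **Q.E.D.**

### 6.1 Lower Bounds

Part (a) below is essentially Zadeh's example [Zad73], in the form given in [DiS19]. To obtain part (b), we also apply the construction recursively to the arms of the bridge.

**Proposition 6.2** *The following hold for two–terminal networks, even with piecewise–linear costs.*

*(a) For every $n$, some network on a minor of $W_{n+1}$, with $m=4n+1$ and $N\le6m$, has a characteristic function with at least $2^n$ breakpoints.*

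*(b) For every fixed $j\ge1$, there are planar networks with arbitrarily large $m$ and no $W_{4j+5}$ minor whose characteristic functions have $N^{\Omega((\log m)^j)}$ breakpoints.*

*The same lower bounds hold for the complexity.*

**Proof:** Let $\Sigma_n$ be the staircase from $(0,0)$ to $(n,n)$ that repeats $n$ times the moves "right $1/2$, up 1, right $1/2$". It is invariant under $(\alpha,\beta)\mapsto(n-\alpha,n-\beta)$. A connected network *has $n$ steps* if the set of pairs $(\lambda,p_s-p_t)$ at its equilibria contains $\Sigma_n$. Its characteristic function then has $n$ interior points of nondifferentiability, so its complexity is at least $n$ by Observation 2.1.

A single arc with $2n+2$ corners can have $n$ steps. The set of pairs can be scaled, by scaling all the curves. It can also be translated, by shifting the curves according to a fixed flow from $s$ to $t$ and a fixed potential.

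Form a bridge on nodes $s,t,u,v$. Its four *arms* $(s,u)$, $(v,t)$, $(s,v)$, $(u,t)$ are networks with $a\ge2$ steps, and its *middle* $(u,v)$ is a network with $n$ steps. After scaling and translation, the first two arms can follow the path "right $n$, up $n$" from the origin $a-1$ times. The other two can follow "up $n$, right $n$" equally often.

If the first two arms carry the flow and tension $(x,y)$ and the other two carry $(x',y')$, then Kirchhoff's laws hold with $(x-x',y'-y)$ in the middle and $(x+x',y+y')$ at the terminals. For $0\le i\le a-2$ and $(\alpha,\beta)\in\Sigma_n$, we therefore have the following equilibria:

| first two arms | other two arms | middle | terminals |
|---|---|---|---|
| $(in+\alpha,\ in)$ | $(in,\ in+\beta)$ | $(\alpha,\beta)$ | $(2in+\alpha,\ 2in+\beta)$ |
| $(in+n,\ in+\beta)$ | $(in+\alpha,\ in+n)$ | $(n-\alpha,\ n-\beta)$ | $(2in+n+\alpha,\ 2in+n+\beta)$ |

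Hence the bridge has $2(a-1)n\ge an$ steps.

For (a), start from an arc with one step and nest it in $n$ bridges whose arms are single arcs with two steps. Each bridge doubles the number of steps. The graph is $W_n$ with one more arc $(s_n,t_n)$, which is a minor of $W_{n+1}$.

For (b), fix $n\ge2$, and let $G(h,j)$ be a single arc with $n$ steps if $h=0$ or $j=0$. Otherwise let it be the bridge with arms $G(h-1,j)$ and middle $G(h-1,j-1)$. By induction it is planar and has at least $n^{\binom hj}$ steps. For $j\ge1$ it has between $4^h$ and $5^h$ arcs. Taking $n\ge5^h$ gives $N\le4n^2$, so the number of steps is $N^{\Omega((\log m)^j)}$.

It remains to exclude the minor. First we show that, for any arc $e$, the graph $G(h,j)$ with an extra arc $(s,t)$ has a plane drawing in which a curve runs from $e$ to the extra arc and otherwise meets the drawing in at most $j$ nodes. This is clear for a single arc. A bridge with its extra arc is a $K_4$ with networks substituted for five edges, and each of these can be drawn in either mirror image. An arm shares a face of the $K_4$ with $(s,t)$, while the middle can be reached through one additional node. The statement follows by induction.

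Given two arcs $e,e'$, consider the smallest bridge of the recursion that contains both, and draw the rest of the graph in place of its extra arc. Any two faces of $K_4$ share a node. So in some plane drawing, a curve from $e$ to $e'$ otherwise meets the drawing in at most $2j+1$ nodes.

Now suppose that $G(h,j)$ has a model of $W_d$, and name the branch sets after the nodes of $W_d$. Let $e$ join $s_0$ to $s_1$, and let $e'$ join $s_{d-1}$ to $s_d$. For each odd $i\le d-2$, take a cycle through $s_i,s_{i+1},t_i,t_{i+1}$. These $\lfloor(d-1)/2\rfloor$ cycles are disjoint.

The $i$th cycle has a path through $e$ joining its parts in $s_i$ and $t_i$ by way of the branch sets of lower index. It also has a path through $e'$ joining its parts in $s_{i+1}$ and $t_{i+1}$ by way of those of higher index. The two paths are disjoint and their ends alternate on the cycle, so the cycle separates $e$ from $e'$ in every plane drawing. Hence $\lfloor(d-1)/2\rfloor\le2j+1$, that is, $d\le4j+4$. **Q.E.D.**

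Combining Propositions 6.1 and 6.2 (a), we obtain the classification.

**Proposition 6.3** *Let $\mathcal G$ be a minor–closed class of graphs and let $r\ge1$ be fixed. If $\mathcal G$ omits some $W_d$, then networks on $\mathcal G$ with $r$ parameters have complexity at most $2^{(\log N)^{O(1)}}$. Otherwise there are arbitrarily large two–terminal networks on $\mathcal G$ with complexity $2^{\Omega(N)}$.*

By Proposition 6.2 (b), the constant $c$ must grow at least linearly with $d$. The value supplied by our proof comes from Ramsey's theorem and is much larger.

### 6.2 Application to Traffic Equilibria and Regularization Paths

We first list some classes that omit a graph $W_d$. Graphs of treewidth two omit $W_3$, which has a $K_4$ minor. Graphs of bounded outerplanarity, such as grids with a bounded number of rows, omit $W_d$ for large $d$. [In any plane drawing, at least half of the disjoint cycles found above enclose the same one of the arcs $e,e'$.] Finally, if deleting $a$ nodes from $G$ leaves no $W_d$ minor, then $G$ has no $W_{(a+1)(d+1)}$ minor, since in any model some $d+1$ consecutive pairs of branch sets would avoid the deleted nodes.

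Consider a single–commodity traffic network with nonnegative, continuous, strictly increasing piecewise–linear latencies. Its Wardrop equilibrium is the unique solution of (2.2), where $\Gamma_e$ is the graph of the latency together with a downward ray at $x_e=0$ [BMW56]. The demand enters the supplies, and a nonnegative toll translates a curve vertically. By Proposition 6.1, on a graph with no $W_d$ minor the equilibrium flow has at most $N^{O((\log m)^{c+r})}$ affine pieces as a function of the demand and of $r-1$ tolls.

As a second example, consider total variation regularization with data $a_v$ and arbitrary weights $\omega_e\ge0$:

$$\text{minimize}\quad \frac12\sum_v(p_v-a_v)^2+\lambda\sum_{e=(u,v)}\omega_e|p_u-p_v|,\qquad\lambda\ge0 .$$

Add a ground node of potential zero, and join each $v$ to it by an arc with the curve $x=y-a_v$. Give each original arc the curve with corners $(-\lambda\omega_e,0)$ and $(\lambda\omega_e,0)$ and with vertical rays. With zero supplies, (2.1) is the optimality condition for this problem. Only one node has been added, and $N=O(m)$. Hence, on every class of graphs that excludes some $W_d$ as a minor, the solution path has at most $2^{(\log m)^{O(1)}}$ linear pieces.
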